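# A Short Proof of the Generalization Error Bound for Learning with Discrete Weak Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When some input features are missing or unreliable, one can estimate them first and then train a predictor on the estimates. Sugiyama and Uchida (2025a) bounded the generalization error of this procedure for arbitrary discrete weak features. We give a short, self-contained proof of their main theorem under the same assumptions. Weak features enter through a single observation: replacing a feature by its estimate changes the loss only when the estimate is wrong. The sampling error is controlled by one supermartingale, so no uniform convergence theorem or contraction lemma is quoted. The resulting bound is at most half of the original and is linear in the feature estimation error. The same two ingredients also cover learning the feature estimators for a fixed predictor.

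## 1. Introduction

Input features are often missing, corrupted, or known only to lie in a set of candidates. Such inputs are called *weak features* (WFs). In *weak features learning* (WFL), feature estimation models $\boldsymbol g$ predict the exact values of the WFs, and a label prediction model $f$ is trained on these predictions. The basic question is how much the errors of $\boldsymbol g$ cost in the final prediction.

Sugiyama and Uchida (2025a), hereafter SU, answered this question for discrete WFs. Their main result, Theorem 4.2 of their paper, compares empirical risk minimization (ERM) on estimated features with the best predictor on exact features. Their proof first derives two square-root inequalities between risks. It then introduces a second ERM, trained on the unobserved exact features, splits the error into four terms, and applies uniform convergence under two distributions.

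We show that none of these steps is needed. Let $\hat f$ be the learned predictor and $f_{\mathcal F}$ the best predictor on exact features. Write $R_{l,\boldsymbol g}$ and $R_l$ for the risks on estimated and exact features, and $U_l$ for the bound on the loss. Our proof consists of two inequalities:

$$
R_{l,\boldsymbol g}(\hat f)\le R_{l,\boldsymbol g}(f_{\mathcal F})+\text{sampling error},
\qquad
R_{l,\boldsymbol g}(f_{\mathcal F})\le R_l(f_{\mathcal F})+U_l\Pr[\boldsymbol g\text{ errs}].
$$

Our contributions are the following.

1. We prove SU's main theorem from first principles, with a right-hand side at most half as large (Sections 4.1 and 4.2). The entire proof is in Appendices A.1–A.3.
2. We show that the term of order $n^{-1/4}$ in that theorem can be deleted, and that our coefficient of the feature estimation error is optimal (Sections 4.2 and 5.1).
3. We apply the same argument to the learning of $\boldsymbol g$ (Section 4.3). SU's companion bound for that problem needs a sample-independent class in its complexity term, as an example shows (Section 5.2).

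## 2. Related work

### 2.1. Learning from Estimated Features

SU's framework includes imputation of discrete missing values and learning from complementary features (Sugiyama & Uchida, 2024). Continuous WFs are treated by Sugiyama and Uchida (2025b). SU's proof is the only published proof of their theorem that we know of.

The closest precedent for our two inequalities is the excess risk decomposition of Robinson et al. (2020, Section 3.2). Under a relative Lipschitz condition, they bound the excess risk of a two-stage learner by a multiple of the first-stage error plus the second-stage excess risk. We use the same idea, with the exact feature itself in place of an optimal feature map. The comparison of risks is the usual coupling inequality, whose total variation form is familiar in domain adaptation (Ben-David et al., 2010). SU's Theorem 3.1 is one direction of this comparison. It is the other direction that shortens the proof.

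### 2.2. Rademacher Bounds

The sampling bound we need is classical (Bartlett & Mendelson, 2002; Shalev-Shwartz & Ben-David, 2014, Chapter 26). It is normally assembled from three results: the bounded differences inequality (McDiarmid, 1989), symmetrization, and contraction (Ledoux & Talagrand, 1991). The first and third each require an induction over the sample.

We do all three jobs in one induction. The potential function is an i.i.d. version of the conditional Rademacher complexity of Rakhlin et al. (2012). The pairing of two suprema comes from the standard proof of contraction (Meir & Zhang, 2003). The exponential moment step is that of Hoeffding (1963) and Azuma (1967). These devices are not new. What we add is their combination into a short proof, and the observation that the resulting bound implies SU's.

## 3. Formulation

### 3.1. Risks and Complexities

Let $(\boldsymbol X,Y)$ be a random instance and label, and let $\mathcal F$ be a class of real-valued predictors. The loss $l$ takes values in $[0,U_l]$. Put

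$$
R_l(f):=\mathbb E\,l(f(\boldsymbol X),Y),\qquad f_{\mathcal F}\in\arg\min_{f\in\mathcal F}R_l(f).
$$

Let $Z_1,\dots,Z_n$ be i.i.d., and let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the $Z_i$. The Rademacher complexity of a family $\varphi=(\varphi_\theta)_{\theta\in\Theta}$ of real functions is

$$
\mathfrak R_n(\varphi):=\mathbb E_Z\,\mathbb E_\sigma\sup_\theta\frac1n\sum_{i=1}^n\sigma_i\varphi_\theta(Z_i)\in[0,\infty].
$$

Putting an absolute value inside the supremum only increases this quantity, so our bounds also hold under that convention. As usual, all functions and suprema that occur are assumed measurable. We abbreviate

$$
c_n(\delta):=\sqrt{\frac{\log(1/\delta)}{2n}}.
$$

### 3.2. Discrete WFL

Following SU, write $\boldsymbol X=(\boldsymbol X^{\mathrm w},\boldsymbol X^{\mathrm o})$. Here $\boldsymbol X^{\mathrm w}=(X_1^{\mathrm w},\dots,X_{F^{\mathrm w}}^{\mathrm w})$ holds the exact values of the WFs and ranges over a finite set, while $\boldsymbol X^{\mathrm o}$ holds the ordinary features. A model $\boldsymbol g=(g_1,\dots,g_{F^{\mathrm w}})\in\mathcal G$ estimates $\boldsymbol X^{\mathrm w}$ from $\boldsymbol X^{\mathrm o}$. Define

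$$
\boldsymbol X^{\boldsymbol g}:=(\boldsymbol g(\boldsymbol X^{\mathrm o}),\boldsymbol X^{\mathrm o}),\qquad
R_{l,\boldsymbol g}(f):=\mathbb E\,l(f(\boldsymbol X^{\boldsymbol g}),Y),\qquad
\varepsilon(\boldsymbol g):=\sum_{j=1}^{F^{\mathrm w}}\Pr[g_j(\boldsymbol X^{\mathrm o})\ne X_j^{\mathrm w}].
$$

In SU's notation, $\varepsilon(\boldsymbol g)=\sum_jR_{01,j}(g_j)$. The Rademacher complexities of $\mathcal F$ under the laws of $\boldsymbol X$ and $\boldsymbol X^{\boldsymbol g}$ are denoted by $\mathfrak R_n^*(\mathcal F)$ and $\mathfrak R_n^{\boldsymbol g}(\mathcal F)$.

The weak dataset $\overline S$ consists of $n$ i.i.d. copies of $(\overline{\boldsymbol X}^{\mathrm w},\boldsymbol X^{\mathrm o},Y)$, where $\overline{\boldsymbol X}^{\mathrm w}$ is the degraded observation of $\boldsymbol X^{\mathrm w}$. Let $\widehat R_{l,\boldsymbol g}(f)$ be the average of $l(f(\boldsymbol X^{\boldsymbol g}),Y)$ over $\overline S$. The learned predictor is any

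$$
f_{\boldsymbol g,\overline S}\in\arg\min_{f\in\mathcal F}\widehat R_{l,\boldsymbol g}(f).
$$

## 4. Theoretical analysis

Section 4.1 states the two tools. Section 4.2 applies them to the learning of $f$, which gives the main theorem. Section 4.3 applies them to the learning of $\boldsymbol g$.

### 4.1. Two Analytical Tools

The first lemma is the only place where the quality of $\boldsymbol g$ matters. See Appendix A.1 for its proof.

**Lemma 4.1.** *For all $f\in\mathcal F$ and $\boldsymbol g\in\mathcal G$,*

$$
|R_{l,\boldsymbol g}(f)-R_l(f)|\le U_l\,\varepsilon(\boldsymbol g).
$$

The second lemma is the classical sampling bound. Some estimate of this kind is unavoidable, because for an error-free $\boldsymbol g$ the main theorem is the ordinary Rademacher bound for ERM. Appendix A.2 proves it from scratch.

**Lemma 4.2.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. Let $(d_\theta)$ and $(\varphi_\theta)$ be real functions indexed by a nonempty set $\Theta$ such that, pointwise and for all $\theta,\eta\in\Theta$,*

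$$
|d_\theta|\le U,\qquad |d_\theta-d_\eta|\le|\varphi_\theta-\varphi_\eta|.
$$

*For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_\theta\Big\{\mathbb E\,d_\theta(Z)-\frac1n\sum_{i=1}^n d_\theta(Z_i)\Big\}\le2\mathfrak R_n(\varphi)+2Uc_n(\delta).
$$

### 4.2. Learning the Label Prediction Model $f$

One application of each lemma gives the main theorem (Appendix A.3).

**Theorem 4.3.** *Fix $\boldsymbol g\in\mathcal G$ and $\delta\in(0,1)$, and let $l$ be $L_l$-Lipschitz in its first argument. With probability at least $1-\delta$,*

$$
R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})-R_l(f_{\mathcal F})
\le2L_l\mathfrak R_n^{\boldsymbol g}(\mathcal F)+2U_lc_n(\delta)+U_l\varepsilon(\boldsymbol g).
\tag{4.1}
$$

*In particular, on the same event,*

$$
\begin{aligned}
R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})-R_l(f_{\mathcal F})
\le{}&4\big(L_l\mathfrak R_n^*(\mathcal F)+L_l\mathfrak R_n^{\boldsymbol g}(\mathcal F)+U_lc_n(\delta/4)\big)\\
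&+\Big\{2\sqrt{R_l(f_{\mathcal F})+4L_l\mathfrak R_n^*(\mathcal F)+2U_lc_n(\delta/4)}+\sqrt{2U_l\varepsilon(\boldsymbol g)}\Big\}\sqrt{2U_l\varepsilon(\boldsymbol g)}.
\end{aligned}
\tag{4.2}
$$

Inequality (4.2) is SU's Theorem 4.2 with its original constants. The two proofs compare as follows.

| | SU | This paper |
|---|---|---|
| Exact versus estimated features | Cauchy–Schwarz lemma, then a self-bounding lemma | One pointwise inequality |
| Auxiliary ERM on exact features | Introduced and analyzed | None |
| Terms in the decomposition | Four | Two |
| Deviation bounds | Two two-sided bounds and a union bound | One one-sided bound |
| Results quoted without proof | Uniform convergence, contraction | None |

The simpler bound also clarifies the convergence rate. Suppose that the complexities are $O(n^{-1/2})$ and $R_l(f_{\mathcal F})=0$. For a fixed imperfect $\boldsymbol g$, the right-hand side of (4.2) approaches $2U_l\varepsilon(\boldsymbol g)$ at rate $n^{-1/4}$. That of (4.1) approaches $U_l\varepsilon(\boldsymbol g)$ at rate $n^{-1/2}$, whatever the value of $R_l(f_{\mathcal F})$. The slower term therefore comes from the method of proof.

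### 4.3. Learning the Feature Estimation Models $\boldsymbol g$

Now fix $f$. For $\mathcal H\subseteq\mathcal G$, let $\widetilde{\mathcal H}$ be the family of losses

$$
\ell_{\boldsymbol g}(\boldsymbol x^{\mathrm o},y):=l(f(\boldsymbol g(\boldsymbol x^{\mathrm o}),\boldsymbol x^{\mathrm o}),y),\qquad\boldsymbol g\in\mathcal H.
$$

The next result, proved in Appendix A.4, needs no Lipschitz condition.

**Theorem 4.4.** *Fix $f\in\mathcal F$, $\delta\in(0,1)$, and a nonempty class $\mathcal H\subseteq\mathcal G$ independent of $\overline S$. With probability at least $1-\delta$, all $\boldsymbol g,\boldsymbol h\in\mathcal H$ with $\widehat R_{l,\boldsymbol g}(f)\le\widehat R_{l,\boldsymbol h}(f)$ satisfy*

$$
R_{l,\boldsymbol g}(f)-R_l(f)\le4\mathfrak R_n(\widetilde{\mathcal H})+2U_lc_n(\delta)+U_l\varepsilon(\boldsymbol h).
\tag{4.3}
$$

SU consider the class $\mathcal G(\boldsymbol r,\overline S)$ of models for which, for every $j$, the sample average of a weak-supervision loss $l_j(g_j(\boldsymbol X^{\mathrm o}),\overline X_j^{\mathrm w})$ is at most $r_j$. Within this class, let $\hat{\boldsymbol g}$ minimize $\widehat R_{l,\boldsymbol g}(f)$, and let $\boldsymbol h$ minimize those sample averages (their Eq. (A.27)). Their Theorem 4.4 asserts that, with probability at least $1-\delta$,

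$$
R_{l,\hat{\boldsymbol g}}(f)-R_l(f)\le4\mathfrak R_n(\widetilde{\mathcal H})+2U_lc_n(\delta/2)+2\sqrt{2U_lR_l(f)\varepsilon(\boldsymbol h)}+2U_l\varepsilon(\boldsymbol h)
\tag{4.4}
$$

for $\mathcal H=\mathcal G(\boldsymbol r,\overline S)$.

Inequality (4.3) implies (4.4) when the constraint class is built from an independent sample. When the sample is reused, it implies (4.4) with $\mathcal H=\mathcal G$. Some such qualification is necessary. Ordinary Rademacher bounds do not apply to data-dependent classes (see Foster et al., 2019), and Section 5.2 shows that (4.4) can then fail. This issue does not affect the main theorem.

## 5. Examples

Both examples use one WF and the loss $l(a,y)=\min\{1,|a-y|\}$, so $U_l=L_l=1$.

### 5.1. The Coefficient of $\varepsilon(\boldsymbol g)$ Is Optimal

Let $X^{\mathrm w}=Y$ be Bernoulli with mean $p>0$, let $g\equiv0$, and let $\mathcal F$ contain only $f(\boldsymbol x)=x^{\mathrm w}$. The left-hand side of (4.1) equals $p=U_l\varepsilon(g)$ for every sample. The complexity is zero and $c_n(\delta)\to0$. Hence the coefficient $U_l$ cannot be reduced.

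### 5.2. The Class $\mathcal H$ Cannot Depend Freely on the Sample

Let $X^{\mathrm o}$ be uniform on $[0,1]$, and let $X^{\mathrm w}=\overline X^{\mathrm w}=Y=0$, where the WF has domain $\{0,1,2\}$. Let $f$ take the values $\frac12,0,1$ when $x^{\mathrm w}=0,1,2$, respectively. The class $\mathcal G$ consists of the zero function and, for each $n$-point set $T\subset[0,1]$, the function $g_T$ equal to $1$ on $T$ and $2$ elsewhere. Take $r_1=1$ and $l_1(a,b)=|a-b|$. This loss dominates the 0-1 loss, so it meets SU's requirement.

Almost surely the sample inputs form an $n$-point set $T_0$. The sample average of $l_1$ for $g_T$ is $2-|T\cap T_0|/n$, so $\mathcal G(\boldsymbol r,\overline S)=\{0,g_{T_0}\}$. These two models have empirical downstream risks $\frac12$ and $0$. Thus $\boldsymbol h=0$ and $\hat{\boldsymbol g}=g_{T_0}$, and the left-hand side of (4.4) is $1-\frac12=\frac12$.

On the right-hand side, $\varepsilon(\boldsymbol h)=0$. Each of the two losses is constant on the training sample, and almost surely constant on a fresh sample. Whichever sample defines the complexity, it is therefore at most $\mathbb E|n^{-1}\sum_i\sigma_i|\le n^{-1/2}$. For $n=400$ and $\delta=\frac12$, the right-hand side is at most $0.2+2c_{400}(1/4)<0.3$. So (4.4) fails with probability one.

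## 6. Conclusion

The main generalization bound for discrete WFL follows by comparing the learned predictor directly with $f_{\mathcal F}$ and exchanging estimated features for exact ones once. The cost of the exchange is at most $U_l\varepsilon(\boldsymbol g)$, and it simply adds to the usual sampling error.

## A. Proofs

### A.1. Proof of Lemma 4.1

The two losses below lie in $[0,U_l]$ and coincide when every $g_j$ is correct. Hence

$$
|l(f(\boldsymbol X^{\boldsymbol g}),Y)-l(f(\boldsymbol X),Y)|\le U_l\sum_j\mathbb 1[g_j(\boldsymbol X^{\mathrm o})\ne X_j^{\mathrm w}].
$$

Take expectations. $\square$

### A.2. Proof of Lemma 4.2

We may assume that $U>0$ and $\mathfrak R_n(\varphi)<\infty$. Subtracting one member $\varphi_{\theta_0}$ from every $\varphi_\theta$ changes neither the hypothesis nor the complexity, so assume also that $\varphi_{\theta_0}=0$. Put $\xi_\theta(z):=\mathbb E\,d_\theta(Z)-d_\theta(z)$ and, for $0\le k\le n$,

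$$
V_k(z_1,\dots,z_k):=\mathbb E\sup_\theta\Big\{\sum_{i\le k}\xi_\theta(z_i)+2\sum_{i>k}\sigma_i\varphi_\theta(Z_i)\Big\}.
$$

The supremum is at least $-2nU$ (take $\theta=\theta_0$), so the expectations exist and may be taken in any order. We have $V_0=2n\mathfrak R_n(\varphi)$, and $V_n(Z_1,\dots,Z_n)/n$ is the quantity to be bounded.

*The sequence is a supermartingale.* Let $Z'$ be an independent copy of $Z$, and let $\sigma$ be an independent uniform sign. For any $A:\Theta\to\mathbb R$,

$$
\begin{aligned}
2\,\mathbb E\sup_\theta\{A(\theta)+\xi_\theta(Z)\}
&\le\mathbb E\sup_\theta\{A(\theta)+d_\theta(Z')-d_\theta(Z)\}+\mathbb E\sup_\eta\{A(\eta)+d_\eta(Z)-d_\eta(Z')\}\\
&\le\mathbb E\sup_{\theta,\eta}\{A(\theta)+A(\eta)+|\varphi_\theta-\varphi_\eta|(Z)+|\varphi_\theta-\varphi_\eta|(Z')\}\\
&\le\mathbb E\sup_{\theta,\eta}\{A(\theta)+A(\eta)+2|\varphi_\theta-\varphi_\eta|(Z)\}\\
&=2\,\mathbb E\sup_\theta\{A(\theta)+2\sigma\varphi_\theta(Z)\}.
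\end{aligned}
$$

The first line moves an expectation outside the supremum, once for each ordering of $Z,Z'$. The second uses the hypothesis. The third bounds the supremum of an average by the average of the suprema, and uses that $Z$ and $Z'$ have the same law. For the last line, symmetry in $\theta,\eta$ allows us to drop the absolute value, and the supremum then splits into the cases $\sigma=1$ and $\sigma=-1$.

Fix $z_1,\dots,z_{k-1}$ and write $v(z):=V_k(z_1,\dots,z_{k-1},z)$. Apply the inequality conditionally on $(Z_i,\sigma_i)_{i>k}$, with

$$
A(\theta)=\sum_{i<k}\xi_\theta(z_i)+2\sum_{i>k}\sigma_i\varphi_\theta(Z_i).
$$

Averaging gives $\mathbb E\,v(Z)\le V_{k-1}(z_1,\dots,z_{k-1})$.

*The supermartingale has a light upper tail.* Since $|d_\theta|\le U$, we have $v(z)\le v(z')+2U$ for all $z,z'$. By induction on $k$, each $v$ is therefore finite, with values in an interval of length $2U$.

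Let $\psi(\lambda):=\log\mathbb E\,e^{\lambda v(Z)}$. Then $\psi(0)=0$ and $\psi'(0)\le V_{k-1}$. Also $\psi''(\lambda)$ is the variance of $v$ under the law of $Z$ reweighted in proportion to $e^{\lambda v}$. This variance is at most $U^2$, because $v$ stays within $U$ of the midpoint of its interval. Thus, for $\lambda>0$,

$$
\mathbb E\,e^{\lambda v(Z)}\le e^{\lambda V_{k-1}+\lambda^2U^2/2}.
$$

Iterating yields $\mathbb E\,e^{\lambda V_n}\le e^{\lambda V_0+n\lambda^2U^2/2}$. By Markov's inequality, with probability at least $1-\delta$,

$$
V_n\le V_0+\frac{n\lambda U^2}{2}+\frac{\log(1/\delta)}{\lambda}.
$$

Choose $\lambda=2c_n(\delta)/U$ and divide by $n$. $\square$

### A.3. Proof of Theorem 4.3

Apply Lemma 4.2 with $Z=(\boldsymbol X^{\boldsymbol g},Y)$, $\Theta=\mathcal F$, $U=U_l$, and

$$
d_f(\boldsymbol x,y)=l(f(\boldsymbol x),y)-l(f_{\mathcal F}(\boldsymbol x),y),\qquad\varphi_f(\boldsymbol x,y)=L_lf(\boldsymbol x).
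$$

Its hypotheses hold because $l$ takes values in $[0,U_l]$ and is $L_l$-Lipschitz. For the empirical minimizer $f=f_{\boldsymbol g,\overline S}$, the sample average of $d_f$ is at most zero. So, with probability at least $1-\delta$,

$$
R_{l,\boldsymbol g}(f_{\boldsymbol g,\overline S})-R_{l,\boldsymbol g}(f_{\mathcal F})\le2L_l\mathfrak R_n^{\boldsymbol g}(\mathcal F)+2U_lc_n(\delta).
$$

Lemma 4.1 gives $R_{l,\boldsymbol g}(f_{\mathcal F})-R_l(f_{\mathcal F})\le U_l\varepsilon(\boldsymbol g)$. Adding the two inequalities proves (4.1).

Dropping nonnegative terms and using $c_n(\delta/4)\ge c_n(\delta)$ shows that the right-hand side of (4.2) is at least

$$
4L_l\mathfrak R_n^{\boldsymbol g}(\mathcal F)+4U_lc_n(\delta)+2U_l\varepsilon(\boldsymbol g).
$$

This is twice the right-hand side of (4.1), so (4.2) follows. $\square$

### A.4. Proof of Theorem 4.4

Apply Lemma 4.2 with $Z=(\boldsymbol X^{\mathrm o},Y)$, $\Theta=\mathcal H\times\mathcal H$, $U=U_l$, and $d_{(\boldsymbol g,\boldsymbol h)}=\varphi_{(\boldsymbol g,\boldsymbol h)}=\ell_{\boldsymbol g}-\ell_{\boldsymbol h}$. By symmetry of the signs, $\mathfrak R_n(\varphi)=2\mathfrak R_n(\widetilde{\mathcal H})$. On the resulting event, every pair with $\widehat R_{l,\boldsymbol g}(f)\le\widehat R_{l,\boldsymbol h}(f)$ satisfies

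$$
R_{l,\boldsymbol g}(f)-R_{l,\boldsymbol h}(f)\le4\mathfrak R_n(\widetilde{\mathcal H})+2U_lc_n(\delta).
$$

Add $R_{l,\boldsymbol h}(f)-R_l(f)\le U_l\varepsilon(\boldsymbol h)$, which holds by Lemma 4.1. $\square$

## B. Limitation

As in SU's statements, $\boldsymbol g$ is fixed in Theorem 4.3 and $f$ is fixed in Theorem 4.4. By conditioning, the fixed model may be one trained on an independent sample. We make no claim about procedures that train both models on the same sample.
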